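# The Price of Sparse Network Records for Treatment Allocation When Viral Suppression Status Arrives Later

Claude

*Autonomous unpublished manuscript*

## Abstract

Network-based HIV interventions are usually planned from an incomplete record of the transmission network. Kangaslahti et al. (2026) give a $2\sqrt{|\mathbf P|}$-approximation, with a small additive error, for choosing whom to treat among a set $\mathbf P$ of virally unsuppressed people. In their experiments, a referral forest with link prediction works almost as well as the full network. We ask whether any comparably small record admits a worst-case guarantee, when the record is made before $\mathbf P$ is known and computation is unlimited.

For networks on $n$ people, we prove that the best approximation ratio obtainable from $n^{1+o(1)}$ bits is $n^{\gamma+o(1)}$. Here $\gamma$ is the best constant in an explicit information inequality. We show that $1/4\le\gamma\le(1-1/e)/2<0.317$, and leave its numerical value open. We also prove that such records cannot guarantee ratio $|\mathbf P|^{1-\varepsilon}$, and that ratio $n^{o(1)}$ requires $n^{2-o(1)}$ bits. The lower bounds use no complexity assumptions.

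## 1 Introduction

Viral suppression prevents onward transmission of HIV, but the support needed to achieve it is scarce. Kangaslahti et al. [KCT+26] model its allocation as Minimizing Infection via Node Treatment (`MINT`): treat $k$ members of a set $\mathbf P$ so that the others cause as few infections as possible. Their algorithm, `CAST`, reduces this problem to Minimum-$k$-Union and has ratio $2\sqrt{|\mathbf P|}$, up to an additive sampling error. When the network is known, the room for improvement is already understood. The algorithm of [CDM17] lowers the exponent to $1/4+\varepsilon$, and a hypergraph Dense versus Random conjecture rules out going below $1/4$.

Much less is understood when the network is not known. In [KCT+26], `CAST` is also run on a referral forest completed by a link predictor. It performs well, but has no guarantee. One might hope to recover a guarantee with a better predictor, a better forest, or a few more contacts per person.

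We determine how far such improvements can go. A network on $n$ people is surveyed once and summarized in an arbitrary record. The agency later learns which people living with HIV are unsuppressed, and must choose whom to treat from the record alone. Some restriction of this kind is necessary, since a surveyor who knew $\mathbf P$ and $k$ could simply record the optimal solution.

**Contributions.** All results concern worst-case networks in this model, with no limit on running time.

1. **Optimal Exponent for Near-Linear Records.** We define an information-theoretic constant $\gamma$ and show that $O(n\log^4 n)$ bits suffice for ratio $O(n^\gamma\log n)$ (Theorem 5). Conversely, ratio $n^{\gamma-\varepsilon}$ requires $n^{1+c}$ bits for some $c=c(\varepsilon)>0$ (Theorem 8).
2. **Bounds on the Exponent.** We prove $1/4\le\gamma\le(1-1/e)/2$ (Proposition 4). The best previous exponent we know for records of this size is $1/2$ [GHIM09].
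3. **Loss of the `CAST` Guarantee.** Ratio $|\mathbf P|^{1-\varepsilon}$ also requires $n^{1+c}$ bits (Theorem 8). So no forest chosen without knowledge of $\mathbf P$, with any link predictor, improves polynomially on the ratio $|\mathbf P|$ of ranking people by individual spread.
4. **Near-Quadratic Cost of Accuracy.** For every $\varepsilon>0$ there is a $c>0$ such that even ratio $n^c$ requires $n^{2-\varepsilon}$ bits (Theorem 8). This holds on networks that $O(n^2)$ bits describe exactly.

## 2 Preliminaries and Related Work

**Notation.** Sets are written in boldface, and logarithms are base 2. Random variables in information quantities have finite ranges. We write $H$, $I$ and $\mathrm{KL}$ for entropy, mutual information and relative entropy.

**Concentration bounds.** A binomial variable with mean at least $a$ is below $a/2$ with probability at most $e^{-a/8}$. One with mean at most $a$ is above $2a$ with probability at most $e^{-a/3}$. We also use Hoeffding's inequality for sampling without replacement [Hoe63]: the sum of $k$ draws from a population of values in $[0,1]$ exceeds its mean by $t$ with probability at most $e^{-2t^2/k}$.

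**Information bounds.** For distributions $Q,Q'$ and an event $E$, data processing gives
$$\mathrm{KL}(Q'\,\|\,Q)\ \ge\ Q'(E)\log\frac1{Q(E)}-1. \tag{1}$$
The *type* of a sequence of length $D$ is its empirical distribution. Over fixed alphabets there are $\mathrm{poly}(D)$ types. Suppose $q$ is a joint type of $(U,V)$ and the type of $u$ is its first marginal. Then the number of $v$ for which $(u,v)$ has type $q$ lies between $2^{DH_q(V|U)}/\mathrm{poly}(D)$ and $2^{DH_q(V|U)}$ [CK11, Chapter 2].

**Sketches of coverage functions.** Expected spread is a coverage function. Such functions have polynomial-size sketches with error $1+\varepsilon$ [BDF+12], and for small constant error the required size is about $n^2$ bits [LMTU16, CGK+26]. At the other extreme, [GHIM09] approximates any monotone submodular function within $O(\sqrt n\log n)$ using $n$ numbers. We know of no earlier superlinear space lower bound for estimating coverage functions within a polynomial factor. A sketch that estimates all values yields a treatment rule with the same ratio, so our lower bounds apply to such sketches too.

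Related questions for *maximization* are studied in [ADD09] and [EEMR19]. The sampling step of our upper bound adapts Cohen's coordinated reachability sketches [Coh97, CDPW14]. The new step is the choice of which sets to sample from.

**Induced matchings.** Hiding independent information in the induced matchings of a Ruzsa–Szemerédi graph is a standard technique [GKK12]. The closest use is [KKTY21], for $(1+\varepsilon)$-approximate hypergraph cuts. We follow this template, but polynomial ratios need a stronger property: all other edges leaving a queried group must land in a polynomially smaller set. Of our two examples, one resembles Nisan–Wigderson designs [NW94]. The other uses the convexity idea of Behrend [Beh46] and of Alon, Moitra and Sudakov [AMS12]. Optimizing information over triples with two fixed pair marginals also appears in [BRO+14].

## 3 Formalizing Decisions from Records

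A *network* is a directed graph $\mathcal G=(\mathbf V,\mathbf E,w)$ with $\mathbf V=[n]$. Its nodes are partitioned into people living with HIV, $\mathbf L$, and negative people, $\mathbf N$. No edge enters $\mathbf L$. A realization $\mathcal H$ keeps each edge $e$ independently with probability $w_e$. For $\mathbf U\subseteq\mathbf L$, let $f(\mathbf U)$ be the expected number of nodes of $\mathbf N$ reachable from $\mathbf U$ in $\mathcal H$.

A *query* consists of the unsuppressed set $\mathbf P\subseteq\mathbf L$ and a budget $k$. People in $\mathbf L\setminus\mathbf P$ do not transmit. The resulting `MINT` instance is to minimize $F(\mathbf S)=f(\mathbf P\setminus\mathbf S)$ over $\mathbf S\subseteq\mathbf P$ with $|\mathbf S|\le k$. We write $\mathrm{OPT}$ for the minimum.

**Definition 1 (Record scheme).** A $b$-bit *record scheme* consists of an encoder and a decoder, which may share random coins. The encoder maps $\mathcal G$ to a string of $b$ bits. The decoder maps this string and a query to a feasible $\mathbf S$. The scheme has *ratio* $\alpha$ if, for each network and each query, $F(\mathbf S)\le\alpha\cdot\mathrm{OPT}$ with probability at least $2/3$.

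A forest with polylogarithmically many bits of covariates and edge weights per node occupies $n\,\mathrm{polylog}(n)$ bits. A link predictor trained on other networks can be built into the decoder, whatever its size. Definition 1 therefore includes the predict-then-optimize method of [KCT+26] whenever the forest does not depend on the query.

**Proposition 2.** *There is an $O(n\log n)$-bit scheme with ratio $|\mathbf P|$.*

*Proof.* Record the order of the values $f(\{x\})$ and treat the top $k$ members of $\mathbf P$. If $k\ge|\mathbf P|$ the cost is zero. Otherwise, let $d$ be the $(k+1)$-st largest value in $\mathbf P$. Monotonicity gives $\mathrm{OPT}\ge d$, and subadditivity gives $F(\mathbf S)\le|\mathbf P|d$. ∎

The following constant governs what small records can achieve.

**Definition 3 (Decoupling constant).** Given $(X,Y,Z)$, draw $Y'$ from the conditional law of $Y$ given $X$, independently of $(Y,Z)$ given $X$. Define
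$$\Gamma(X,Y,Z)=I(Y';Z)-I(Y;Z),\qquad \gamma=\sup_{H(X)>0}\frac{\Gamma(X,Y,Z)}{H(X)} .$$

Thus $\Gamma\le\gamma H(X)$ for every triple, since $\Gamma\le0$ when $H(X)=0$. In our application, $Z$ is a group of sources, $Y$ is an infection that the group causes, and $X$ is a source responsible for it. Then $Y'$ is an infection that one would attribute to $X$ without knowing the group.

**Proposition 4.** $\ \frac14\le\gamma\le\frac12\left(1-\frac1e\right)$.

*Proof of the lower bound.* Let $X$ be uniform on $[q]$. Independently of $X$, let $(Y,Z)=(X,\bot)$ with probability $\theta$, and $(Y,Z)=(\bot,X)$ otherwise. Then $I(Y;Z)$ is the entropy of this choice, which is at most 1. In contrast, $Y'$ and $Z$ are independent erasures of $X$, so $I(Y';Z)=\theta(1-\theta)\log q$. Hence
$$\Gamma\ge\theta(1-\theta)\log q-1,\qquad H(X)=\log q,\qquad H(X\mid Z)=\theta\log q. \tag{2}$$
Take $\theta=1/2$ and $q\to\infty$. ∎

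The upper bound is proved in Appendix A.

## 4 A Near-Linear Record

We first write $f$ as a coverage function. Let $\Omega$ consist of the pairs $(\mathcal H,u)$ with $\Pr(\mathcal H)>0$ and $u\in\mathbf N$, and set $\mu(\mathcal H,u)=\Pr(\mathcal H)$. Let $\mathbf R_x$ contain the pairs for which $x$ reaches $u$ in $\mathcal H$. Then
$$f(\mathbf U)=\mu\Big(\bigcup_{x\in\mathbf U}\mathbf R_x\Big).$$
Put $d_x=\mu(\mathbf R_x)$. Sources with $d_x=0$ affect nothing, so we discard them.

A few samples from $\mu$ on $\mathbf R_x$ can miss a small part of $\mathbf R_x$, and many such parts together can dominate a union. Algorithm 1 therefore uses distributions chosen to expose these parts. Its parameters are
$$A=4n^\gamma,\quad \delta=\frac1{\log A},\quad K=\Big\lceil\log\frac{16nA}{\delta}\Big\rceil,\quad T=nK,\quad \tau=\lceil\ln(20T)\rceil,\quad \lambda=\frac{64\tau}{\delta}.$$

> **Algorithm 1: Witness Sampling**
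>
> **Encoder.** Input: a network $\mathcal G$.
> 1. Take the distributions $\nu_x$ of Lemma 6, and set $\rho_x(y)=\nu_x(y)/\mu(y)$ on $\mathbf R_x$.
> 2. Call $y$ *light* for $x$ if $\rho_x(y)\le\delta/(4d_x)$, and *heavy* if $\rho_x(y)>4nA/d_x$. Split the rest of $\mathbf R_x$ into at most $K$ nonempty *cells*, on each of which $\rho_x$ varies by a factor of at most 2. These cells are *owned* by $x$. A cell has *scale* $j\in\mathbb Z$ if its $\mu$-measure lies in $(2^{j-1},2^j]$.
> 3. For each occupied scale $j$, sample a Poisson process on $\Omega$ with intensity $\lambda2^{-j}\mu$. Give distinct serial numbers to the points that lie in cells of scale $j$.
> 4. For each cell, record its owner, its scale $j$, and the serial numbers of the scale-$j$ points in it.
>
> **Decoder.** Input: the record and a query $(\mathbf P,k)$.
>
> 5. For a family $\mathbf C$ of scale-$j$ cells, let $\pi_j(\mathbf C)$ count the scale-$j$ points in their union. Define
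> $$\hat f(\mathbf U)=\max_{j,\mathbf C}\ \frac{2^j}{2\lambda}\big(\pi_j(\mathbf C)-\tau|\mathbf C|\big),$$
> where $\mathbf C$ ranges over families of scale-$j$ cells with owners in $\mathbf U$. The empty family has value 0.
> 6. Return a feasible $\mathbf S$ minimizing $\hat f(\mathbf P\setminus\mathbf S)$.

**Theorem 5.** *There is a deterministic record scheme with $O(n\log^4n)$ bits and ratio $O(n^\gamma\log n)$. No bound is claimed on its running time.*

The theorem rests on two lemmas. Lemma 6 says that no set much smaller than a union can capture nearly all of every member's distribution. Lemma 7 turns this into an estimate of $f$.

**Lemma 6.** *There are probability distributions $\nu_x$ on $\mathbf R_x$ with the following property. If $\emptyset\ne\mathbf U\subseteq\mathbf L$ and $\mathbf B\subseteq\Omega$ satisfy $\mu(\mathbf B)\le f(\mathbf U)/A$, then $\nu_x(\Omega\setminus\mathbf B)\ge\delta$ for some $x\in\mathbf U$.*

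*Proof.* Consider a zero-sum game. The maximizer chooses $\nu=(\nu_x)_x$, and the minimizer chooses a pair $z=(\mathbf U,\mathbf B)$ as in the statement. Draw $Y$ from the distribution $Q_z(y)=\mu(y)/f(\mathbf U)$ on $\bigcup_{x\in\mathbf U}\mathbf R_x$. Let $X$ be the least $x\in\mathbf U$ with $Y\in\mathbf R_x$. The payoff is $\mathbb E[\nu_X(\Omega\setminus\mathbf B)]$.

The payoff is linear in $\nu$, and there are finitely many pairs. By the minimax theorem, it suffices to achieve payoff $\delta$ against each random pair $Z$.

Given the law of $Z$, let $\nu_x$ be the law of $Y$ given $X=x$, chosen arbitrarily if $\Pr[X=x]=0$. With $Y'$ as in Definition 3, the payoff is $1-q$, where $q=\Pr[Y'\in\mathbf B]$.

Let $Q'_z$ be the law of $Y'$ given $Z=z$. Since $Y'\in\mathbf R_X$, its support lies in that of $Q_z$. The formula for $Q_z$ gives
$$\mathbb E\,\mathrm{KL}(Q'_Z\|Q_Z)=-H(Y'\mid Z)-\mathbb E\log\mu(Y')+\mathbb E\log f(\mathbf U),$$
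$$H(Y\mid Z)=-\mathbb E\log\mu(Y)+\mathbb E\log f(\mathbf U).$$
The variables $Y$ and $Y'$ have the same law, so
$$\mathbb E\,\mathrm{KL}(Q'_Z\|Q_Z)=H(Y\mid Z)-H(Y'\mid Z)=\Gamma(X,Y,Z)\le\gamma\log n=\log A-2.$$
On the other hand $Q_z(\mathbf B)\le1/A$, so by (1) the left side is at least $q\log A-1$. Therefore $1-q\ge1/\log A=\delta$. ∎

**Lemma 7.** *Let $J=\lceil\log(4AT)\rceil+1$. With probability at least $2/3$, the lists of serial numbers in Step 4 have total length at most $10\lambda T$, and every $\mathbf U\subseteq\mathbf L$ satisfies*
$$\frac{f(\mathbf U)}{16AJ}\le\hat f(\mathbf U)\le f(\mathbf U).$$

Lemma 7 and Theorem 5 are proved in Appendix A.

## 5 Lower Bounds

We now show that the exponent in Theorem 5 is optimal. Call a network *$p$-bipartite* if all its edges go from $\mathbf L$ to $\mathbf N$ and have probability $p$.

**Theorem 8.** *For every $\varepsilon>0$ there is a $c>0$ such that the following hold for each fixed $p\in(0,1]$ and all sufficiently large $n$. They hold even for schemes restricted to $p$-bipartite networks and budgets $k=\lfloor|\mathbf P|/2\rfloor$.*

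1. *Ratio $n^{\gamma-\varepsilon}$ requires at least $n^{1+c}$ bits.*
2. *Ratio $|\mathbf P|^{1-\varepsilon}$ requires at least $n^{1+c}$ bits.*
3. *Ratio $n^{c}$ requires at least $n^{2-\varepsilon}$ bits.*

All three parts come from one construction, which turns a triple $(X,Y,Z)$ into hard networks. A *coupling* of the triple is a triple $(\tilde X,\tilde Y,\tilde Z)$ with the same $(X,Y)$ and $(X,Z)$ marginals. For $g>0$, define
$$\kappa(g)=\min\big\{I(\tilde Y;\tilde Z\mid\tilde X)\ :\ (\tilde X,\tilde Y,\tilde Z)\text{ is a coupling with } I(\tilde Y;\tilde Z)\le I(Y;Z)+g\big\}.$$
The minimum exists by compactness. The only coupling with $I(\tilde Y;\tilde Z\mid\tilde X)=0$ is $(X,Y',Z)$, so
$$\kappa(g)>0\iff g<\Gamma. \tag{3}$$
Data processing gives $I(Y';Z)\le\min\{I(X;Z),I(X;Y)\}$. Since $I(X;Y)\le I(Y;Z)+H(X\mid Z)$, we obtain
$$\Gamma\le I(X;Z)-I(Y;Z)\qquad\text{and}\qquad\Gamma\le H(X\mid Z). \tag{4}$$

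For the next two lemmas, fix a triple with rational probabilities and a number $g\in(0,\Gamma)$. Write $h=H(X)$ and $\kappa=\kappa(g)$. Lemma 9 builds many overlapping groups of sources, where each member has a separate bundle of contacts for each of its groups. Lemma 10 hides independent information in these groups.

**Lemma 9.** *For all large $n$, there exist a partition $[n]=\mathbf L\cup\mathbf N$, an index set $\mathbf Q$ and a number $M\ge1$, together with groups $\mathbf P_z\subseteq\mathbf L$ of a common size $s$, sets $\mathbf B_z\subseteq\mathbf N$ and bundles $\mathbf Y_{x,z}\subseteq\mathbf N$ (for $z\in\mathbf Q$ and $x\in\mathbf P_z$), such that:*

- *(a) $s=n^{H(X|Z)/h+o(1)}$ and $s|\mathbf Q|\ge n^{1+\kappa/h-o(1)}$.*
- *(b) $|\mathbf B_z|\le M$, and $\mathbf Y_{x,z'}\subseteq\mathbf B_z$ whenever $z'\ne z$ and $x\in\mathbf P_z\cap\mathbf P_{z'}$.*
- *(c) If $\mathbf U\subseteq\mathbf P_z$ and $|\mathbf U|\ge s/8$, then $\big|\bigcup_{x\in\mathbf U}\mathbf Y_{x,z}\big|\ge Mn^{g/h-o(1)}$.*

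*Proof.* Let $D$ be the largest multiple of the common denominator of the probabilities with $2^{Dh}\le n/2$. Then $2^{Dh}=\Theta(n)$. We write $\approx$ and $\lesssim$ for relations that hold up to $\mathrm{poly}(D)$ factors, and put $I_0=I(Y;Z)$.

**Sequences.** Let $\mathbf L,\mathbf Y,\mathbf Z$ be the sets of length-$D$ sequences whose types are the laws of $X,Y,Z$. For $z\in\mathbf Z$, define:

- $\mathbf P_z$, the set of $x$ such that $(x,z)$ has the type of $(X,Z)$;
- $\mathbf A_z$, the set of $y$ such that $(y,z)$ has the type of $(Y,Z)$;
- $\mathbf E_z$, the set of $(x,y)$ such that $(x,y,z)$ has the type of $(X,Y,Z)$;
- $\mathbf B_z$, the set of $y\in\mathbf Y$ such that the type of $(y,z)$ has mutual information greater than $I_0+g$.

Counting by types gives
$$s=|\mathbf P_z|\approx2^{DH(X|Z)},\qquad \frac{|\mathbf A_z|}{|\mathbf Y|}\approx2^{-DI_0},\qquad \frac{|\mathbf B_z|}{|\mathbf Y|}\lesssim2^{-D(I_0+g)}.$$
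The coordinate permutations fixing $z$ preserve $\mathbf E_z$ and act transitively on $\mathbf P_z$ and on $\mathbf A_z$. Hence $\mathbf E_z$ is a biregular bipartite graph between these two sets.

**Few groups conflict with a given contact.** By symmetry, each $x\in\mathbf L$ lies in the same number $\Delta$ of groups. Fix $(x,y)$ with the type of $(X,Y)$. Among the $z'$ with $x\in\mathbf P_{z'}$, let $\beta$ be the fraction with $y\notin\mathbf B_{z'}$. By symmetry, $\beta$ does not depend on $(x,y)$. Also $\beta\Delta\ge1$, because some $z'$ has $(x,y)\in\mathbf E_{z'}$.

If $x\in\mathbf P_{z'}$, the type $q$ of $(x,y,z')$ is a coupling. The fraction of these $z'$ that produce a given $q$ is
$$\lesssim2^{D(H_q(Z|X,Y)-H(Z|X))}=2^{-DI_q(Y;Z|X)}.$$
If $y\notin\mathbf B_{z'}$, then $I_q(Y;Z)\le I_0+g$, and so $I_q(Y;Z\mid X)\ge\kappa$. Summing over types gives $\beta\lesssim2^{-D\kappa}$.

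**Selecting groups.** Select each $z\in\mathbf Z$ independently with probability $r=1/(32\beta\Delta)$. Call $(x,y)\in\mathbf E_z$ *dirty* if some selected $z'\ne z$ has $x\in\mathbf P_{z'}$ and $y\notin\mathbf B_{z'}$. This event has probability at most $r\beta\Delta=1/32$ and is independent of whether $z$ is selected.

Let $\mathbf Q$ consist of the selected $z$ for which at most $1/16$ of $\mathbf E_z$ is dirty. By Markov's inequality, $\mathbb E|\mathbf Q|\ge r|\mathbf Z|/2$. Fix an outcome attaining this bound. Since $s|\mathbf Z|=\Delta|\mathbf L|$,
$$s|\mathbf Q|\ge\frac{|\mathbf L|}{64\beta}\ge n^{1+\kappa/h-o(1)},$$
which proves (a).

Let $\mathbf Y_{x,z}$ consist of the $y$ for which $(x,y)$ lies in $\mathbf E_z$ and is not dirty. The containment in (b) holds by definition. If $\mathbf U\subseteq\mathbf P_z$ and $|\mathbf U|\ge s/8$, then at least $1/8-1/16$ of the pairs in $\mathbf E_z$ start in $\mathbf U$ and are not dirty. By biregularity, the bundles of $\mathbf U$ cover at least $|\mathbf A_z|/16$ sequences.

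**Reducing to $n$ nodes.** Let $\mathbf N$ consist of $n-|\mathbf L|\ge n/2$ nodes, each with an independent uniform label from $\mathbf Y$. Replace each $\mathbf B_z$ and each bundle by the set of nodes whose labels lie in it. This preserves containments.

Put $a=|\mathbf N||\mathbf A_z|/|\mathbf Y|\approx2^{D(h-I_0)}$. By (4), $a/s\gtrsim2^{Dg}$. Each union in (c) has binomial size with mean at least $a/16$, so it has fewer than $a/32$ nodes with probability at most $e^{-a/128}$. There are at most $|\mathbf Z|2^s=2^{s+O(D)}$ such unions. With probability $1-o(1)$, all of them have at least $a/32$ nodes.

Choose $M\approx2^{D(h-I_0-g)}$ so that $M/2$ bounds the mean of $|\mathbf B_z|$. By (4), $h-I_0-g>0$, so $M$ is exponential in $D$. All the sets $\mathbf B_z$ then have size at most $M$ with probability at least $1-|\mathbf Z|e^{-M/6}=1-o(1)$. Since $a/(32M)\approx2^{Dg}$, some labeling satisfies both (b) and (c). ∎

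**Lemma 10.** *Fix $p\in(0,1]$ and $\eta>0$, and let $s$ be as in Lemma 9. Suppose a scheme has ratio at most $n^{g/h-\eta}$ on $p$-bipartite networks, for queries with $|\mathbf P|=s$ and $k=\lfloor s/2\rfloor$. Then it uses at least $n^{1+\kappa/h-o(1)}$ bits.*

*Proof.* By (4), $s\to\infty$. Independently for each $z\in\mathbf Q$, choose a uniform $k$-subset $\mathbf T_z\subseteq\mathbf P_z$. For each $x\in\mathbf T_z$, add edges of probability $p$ from $x$ to all of $\mathbf Y_{x,z}$.

Consider the query $(\mathbf P_z,k)$. If $\mathbf T_z$ is treated, every edge leaving the untreated sources belongs to a bundle of another group. So (b) gives $\mathrm{OPT}\le M$. If instead $|\mathbf T_z\setminus\mathbf S|\ge s/8$, then (c) gives
$$F(\mathbf S)\ge pMn^{g/h-o(1)}>Mn^{g/h-\eta}.$$
With probability at least $2/3$, the decoder's output $\mathbf S_z$ must therefore satisfy $|\mathbf T_z\cap\mathbf S_z|>k-s/8\ge7k/10$.

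For a fixed feasible $\mathbf S$, the mean of $|\mathbf T_z\cap\mathbf S|$ is at most $k/2$. By Hoeffding's inequality, it reaches $7k/10$ with probability at most $e^{-2k/25}$. Apply (1) to the joint law of $(\mathbf T_z,\mathbf S_z)$ and the product of its marginals:
$$I(\mathbf T_z;\mathbf S_z)\ge\frac23\cdot\frac{2k}{25}\log e-1=\Omega(s).$$

Let $R$ be the $b$-bit record and $\xi$ the coins. The sets $\mathbf T_z$ are independent of one another and of $\xi$, and $\mathbf S_z$ is a function of $(R,\xi)$. Hence
$$b\ \ge\ I\big((\mathbf T_z)_z;R\mid\xi\big)\ \ge\ \sum_zI(\mathbf T_z;R\mid\xi)\ \ge\ \sum_zI(\mathbf T_z;\mathbf S_z)=\Omega(s|\mathbf Q|).$$
Now apply (a). ∎

*Proof of Theorem 8.* We may assume $\varepsilon<1/4$. We apply Lemma 10 to three triples and take the least of the resulting constants $c$.

**Part 1.** By continuity, some triple with rational probabilities has $\Gamma>(\gamma-\varepsilon)h$. Choose $g$ strictly between these two numbers. Then $\kappa(g)>0$ by (3), and $c=\kappa(g)/(2h)$ works.

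**Part 2.** Use the triple in (2) with a rational $\theta\in(0,\varepsilon/2)$. For large $q$ we have $\Gamma>(1-\varepsilon)H(X\mid Z)$. Choose $g$ strictly between these two numbers. By Lemma 9(a), $s^{1-\varepsilon}\le n^{g/h-\eta}$ for some $\eta>0$ and all large $n$. Again $c=\kappa(g)/(2h)$ works.

**Part 3.** Let $Y,Z$ be independent and uniform on $[m]$, and let $X=Y+Z$. Then $h\le\log m+1$, and
$$I(Y;Z\mid X)=2\log m-h\ge\log m-1.$$
A coupling with $I(\tilde Y;\tilde Z)=0$ has all three pair marginals of the original triple. These marginals determine $\mathbb E(\tilde X-\tilde Y-\tilde Z)^2$, which must therefore be zero. So the original triple is the only such coupling.

By compactness and continuity, $\kappa(g)\ge\log m-2$ for some $g>0$. For large $m$ this gives $\kappa(g)/h>1-\varepsilon/2$, and $g<\Gamma$ by (3). Take $c=g/(2h)$. ∎

The decoder in Lemma 10 may know all the groups and bundles, so even a link predictor that knows the exact distribution of the network does not help. The proof also compares $F(\mathbf S)$ with $M\ge\max\{\mathrm{OPT},1\}$. Part 2 therefore rules out the `CAST` guarantee even when its additive term is allowed.

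## 6 Conclusion and Discussion

When a network is recorded before suppression status is known, the best worst-case ratio available from near-linear space is $n^{\gamma+o(1)}$. In particular, a referral forest collected in advance loses a factor of at least $n^{1/4-o(1)}$ on some networks, however it is completed. Subpolynomial ratios require nearly quadratic space. The good performance observed in [KCT+26] must therefore be explained by properties of the networks and queries studied there.

Two questions remain open. First, we have not determined the numerical value of $\gamma$. By Theorems 5 and 8, ratio $n^{1/4+o(1)}$ is achievable from $n^{1+o(1)}$ bits if and only if
$$I(Y';Z)\le I(Y;Z)+\tfrac14H(X)$$
holds for all triples. Second, Algorithm 1 reads the whole network and may take exponential time. It shows what a small record can contain, but does not show how to collect or use one cheaply.

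## A Deferred Proofs

### Proof of the upper bound in Proposition 4

Draw $Y_1,Y_2,\dots$ and $Z_1,Z_2,\dots$ from the conditional laws of $Y$ and $Z$ given $X$. Given $X$, let them be independent of one another and of $(Y,Z)$. Put
$$W_{k,l}=(Y_1,\dots,Y_k,Z_1,\dots,Z_l),\qquad r_{k,l}=H(X\mid W_{k,l}).$$
The difference $r_{k,l}-r_{k,l+1}=H(Z\mid W_{k,l})-H(Z\mid X)$ is nonincreasing in $l$. So $r$ is convex in $l$, and likewise in $k$.

**A recurrence.** For $W=W_{k,l}$ or $W=X$,
$$I(Y;W)+I(Z;W)\le I(Y;Z)+I(Y,Z;W)\le I(Y;Z)+I(X;W). \tag{5}$$
Conditional independence gives $I(Y;W)=I(X;Y)-I(X;Y\mid W)$, and similarly for $Z$. It also gives
$$I(Y';Z)=r_{0,0}-r_{1,0}-r_{0,1}+r_{1,1}.$$
Set $\sigma=r_{1,1}-\Gamma$. Taking $W=X$ in (5) yields $\sigma\ge0$. Taking $W=W_{k,l}$ yields
$$r_{k+1,l}+r_{k,l+1}-r_{k,l}\le\sigma.$$

Define $s_{k,l}=(r_{k,l}+r_{l,k})/2-\sigma$. This array is bounded, symmetric and convex in each index. It satisfies
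$$s_{k+1,l}+s_{k,l+1}\le s_{k,l},\qquad s_{1,1}=\Gamma,\qquad H(X)\ge s_{0,0}\ge2s_{1,0}. \tag{6}$$
For $k\ge1$, let $a_k=s_{k,0}$, $m_k=s_{k,k}$ and $d_k=s_{k,k-1}-s_{k,k}$. Convexity, symmetry and (6) give
$$a_k\ge m_k+kd_k, \tag{7}$$
$$a_k-a_{k+1}\ge s_{k,1}\ge m_k+(k-1)d_k, \tag{8}$$
$$m_k-m_{k+1}=(s_{k,k}-s_{k,k+1})+d_{k+1}\le d_k+d_{k+1}. \tag{9}$$

**Weights.** For $k\ge1$, let $u_k=\int_0^1t(1-t)^{k-1}e^t\,dt$. Let $v_1=e-1$, and for $k\ge2$ let
$$v_k=u_{k-1}-u_k=\int_0^1t^2(1-t)^{k-2}e^t\,dt.$$
Both sequences are positive, decreasing and summable. We have $v_1-v_2=u_1=1$. For $k\ge2$, integrating the derivative of $t^2(1-t)^{k-1}e^t$ over $[0,1]$ gives $(k-1)v_k=v_{k+1}+2u_k$. Equivalently,
$$kv_k-v_{k+1}=u_k+u_{k-1}.$$

Multiply (7) by $v_k-v_{k+1}$ and (8) by $v_{k+1}$, and add:
$$v_ka_k-v_{k+1}a_{k+1}\ge v_km_k+(kv_k-v_{k+1})d_k.$$
Now sum over $k\ge1$ and apply (9). All the series converge absolutely, so
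$$(e-1)a_1\ \ge\ \sum_kv_km_k+\sum_ku_k(d_k+d_{k+1})\ \ge\ \sum_kv_km_k+\sum_ku_k(m_k-m_{k+1}).$$
On the right, $m_1=\Gamma$ has coefficient $v_1+u_1=e$, and every other $m_k$ has coefficient zero. By (6), $H(X)\ge2a_1\ge2e\Gamma/(e-1)$. ∎

### Proof of Lemma 7

**Concentration.** There are at most $T$ cells, and each contains at most $\lambda$ points of its own scale in expectation. By Markov's inequality, the total list length exceeds $10\lambda T$ with probability at most $1/10$.

For a family $\mathbf C$ of scale-$j$ cells, $\pi=\pi_j(\mathbf C)$ is Poisson with mean $m=\lambda2^{-j}\mu(\bigcup\mathbf C)$. Thus $\mathbb Ee^{\pi}\le e^{2m}$ and $\mathbb Ee^{-\pi}\le e^{-m/2}$. By Markov's inequality,
$$m/2-\tau|\mathbf C|\le\pi\le2m+\tau|\mathbf C| \tag{10}$$
fails with probability at most $2e^{-\tau|\mathbf C|}$. The sum of these probabilities over nonempty families is at most $2\sum_{i\ge1}(Te^{-\tau})^i\le2/19$. Since $1/10+2/19<1/3$, we may assume the length bound and (10) for all families.

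**Upper estimate.** By (10), the value of a family $\mathbf C$ in Step 5 is at most $\mu(\bigcup\mathbf C)\le f(\mathbf U)$.

**Lower estimate.** Let $\mathbf U\ne\emptyset$, and consider only cells with owners in $\mathbf U$. Call a cell *small* if its measure is at most $f(\mathbf U)/(4AT)$. Every cell has measure at most $f(\mathbf U)$, so the cells that are not small occupy at most $J$ scales.

For each such scale $j$, build a family $\mathbf C_j$ greedily. While some scale-$j$ cell has more than a $\delta/4$ fraction of its measure outside $\bigcup\mathbf C_j$, add that cell. Let $\mathbf B$ be the union of the heavy points of all members of $\mathbf U$, the small cells, and the sets $\bigcup\mathbf C_j$.

Every cell has at most a $\delta/4$ fraction of its $\mu$-measure outside $\mathbf B$. If $x$ owns the cell, then $\rho_x$ varies on it by a factor of at most 2. So at most a $\delta/2$ fraction of its $\nu_x$-measure lies outside $\mathbf B$. The light points of $x$ have $\nu_x$-measure at most $\delta/4$. Hence $\nu_x(\Omega\setminus\mathbf B)<\delta$ for all $x\in\mathbf U$, and Lemma 6 gives $\mu(\mathbf B)>f(\mathbf U)/A$.

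The heavy points of $x$ have $\mu$-measure at most $d_x/(4nA)$. So the heavy points and the small cells each contribute at most $f(\mathbf U)/(4A)$ to $\mu(\mathbf B)$. Consequently, some scale $j$ has
$$\mu\Big(\bigcup\mathbf C_j\Big)\ge\frac{f(\mathbf U)}{2AJ}.$$

Each greedy step at this scale added measure at least $\delta2^j/8$. The corresponding Poisson mean therefore satisfies $m\ge\lambda\delta|\mathbf C_j|/8=8\tau|\mathbf C_j|$. By (10),
$$\pi_j(\mathbf C_j)-\tau|\mathbf C_j|\ge m/2-2\tau|\mathbf C_j|\ge m/4.$$
It follows that $\hat f(\mathbf U)\ge\mu(\bigcup\mathbf C_j)/8\ge f(\mathbf U)/(16AJ)$. ∎

### Proof of Theorem 5

The encoder knows the network, so it can deterministically select a sample satisfying Lemma 7. Let $\hat{\mathbf S}$ be the decoder's output and let $\mathbf S^\star$ be optimal. Then
$$F(\hat{\mathbf S})\le16AJ\,\hat f(\mathbf P\setminus\hat{\mathbf S})\le16AJ\,\hat f(\mathbf P\setminus\mathbf S^\star)\le16AJ\cdot\mathrm{OPT},$$
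and $16AJ=O(n^\gamma\log n)$.

We have $T=O(n\log n)$ and $\lambda=O(\log^2n)$. The lists therefore contain $O(n\log^3n)$ serial numbers of $O(\log n)$ bits each.

It remains to store the scales, which may be huge in magnitude when edge probabilities are tiny. Families with negative value never attain the maximum in Step 5. So the decoder only needs to compare numbers $t2^j$ with integers $0\le t\le10\lambda T$. Cap every gap between consecutive occupied scales at $\lceil\log(10\lambda T)\rceil+1$, and shift the least scale to zero. This preserves all such comparisons, and each scale now takes $O(\log n)$ bits. The record has $O(n\log^4n)$ bits in total. ∎
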